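\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\I}{\mathbf{I}}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}
\title{\Large On the Determinant Formulas for the Coverage Bound of Blockwise Empirical Likelihood: An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract} For a scalar moment condition, the fixed-$b$ coverage bound of blockwise empirical likelihood is determined by the probability that a Brownian motion on $[0,1]$ has a nonnegative increment over every window of length $b$. Zhang and Shao (2014a), following Shepp (1971), expressed this probability as an integral of Gaussian determinants by conditioning the path and applying the Karlin--McGregor theorem to the resulting bridges. We give a short, self-contained proof of their formulas for every $b\in(0,1)$. The integral is the mean of a weight in $[0,1]$ computed from finitely many values of the path. When the time grid is refined, the mean does not change, while the weight converges to the indicator of the event. The proof uses no conditioning, stopping time or reflection, and it handles integer and noninteger $1/b$ together.

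\section{Introduction}
A confidence region based on empirical likelihood [EL, Owen (1988)] can cover the true parameter only if the origin lies in the convex hull of the moment conditions. This places a ceiling on the coverage probability, whichever finite critical value is used [see Tsao (2004)]. Zhang and Shao (2014a) found that for the blockwise EL (BEL, hereafter) of Kitamura (1997), the ceiling stays below one in the limit when the block length is a fixed fraction $b$ of the sample size. Their main result, Theorem 3.1 of that paper, evaluates the limiting bound exactly for a scalar moment condition.

The underlying question is a first passage problem for the moving increment of a Brownian motion. It was solved by Slepian (1961) on the time range corresponding to $b\geq1/2$, and by Shepp (1971) in general [see Pitman and Tang (2015) for a review]. Shepp cuts the path into pieces of one window length and observes that the event of interest says that the pieces are ordered. He then conditions on their endpoints and applies the non-collision formula of Karlin and McGregor (1959), whose standard proof reflects the paths at their first collision using the strong Markov property [see K\"onig (2005, Lemma 4.6)]. All the derivations for general $b$ that we know of follow this plan, including that of Zhang and Shao (2014a) and the extension to linear barriers by Noonan and Zhigljavsky (2019).

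In this article we start from the integral rather than from the probability. We attach a weight $M_\Pi\in[0,1]$ to each partition $\Pi$ of the window, in such a way that the integral is $\E M_\Pi$ for the coarsest partition. We then check that (i) adding a point to $\Pi$ leaves $\E M_\Pi$ unchanged, and (ii) along a sequence of partitions with vanishing mesh, $M_\Pi$ converges almost surely to the indicator of the event. Bounded convergence finishes the proof. No non-collision formula is quoted or derived as an intermediate step. Of Brownian motion we need only its finite dimensional distributions and the continuity of its paths.

Several ingredients are borrowed. The idea of stacking the pieces of the path is Shepp's. The three facts about determinants in Lemma \ref{lem} are known, and each is proved below in a few lines. Part (i) combines the total positivity of the Gaussian kernel with a Hadamard-type inequality [see Karlin (1968)], and the recursion used in its proof can be found in Graczyk and Sawyer (2020, equation (11)) and Floater (2026). An estimate like part (ii) appears in Graczyk and Sawyer (2020, Proposition 2.11). Part (iii) is a case of the identity of Andr\'eief (1886). Slicing time and placing a Gaussian determinant on each slice is a familiar device in the physics of fermionic path integrals [Takahashi and Imada (1984); see also de Haro (2004, Appendix B)]. Our contribution is to combine these ingredients into a direct proof on the original Brownian path.

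We use the following notation. For $h>0$, $\phi_h$ is the $N(0,h)$ density. For $u,v\in\R^d$, put
\[
p_{h,d}(u,v)=\prod_{i=1}^d\phi_h(u_i-v_i),\qquad
q_{h,d}(u,v)=\det\big(\phi_h(u_i-v_j)\big)_{i,j=1}^d .
\]
Both are symmetric in $(u,v)$, and we drop $d$ when it is clear. Let $\C_d=\{u\in\R^d:u_1<\cdots<u_d\}$, with $\C_1=\R$. We write $u_{i:j}=(u_i,\dots,u_j)'$, and $u_\sigma=(u_{\sigma(1)},\dots,u_{\sigma(d)})'$ for a permutation $\sigma$. Indicators are denoted by $\I\{\cdot\}$.

\section{BEL and its fixed-$b$ limit}
Consider $k$ moment conditions on a stationary time series of length $n$, averaged over all blocks of $\lfloor nb\rfloor$ consecutive observations, where $b\in(0,1)$ is fixed. Let $W_k$ be a $k$-dimensional standard Brownian motion and $D_k(r;b)=W_k(r+b)-W_k(r)$. Assuming a functional central limit theorem for the moment conditions, Zhang and Shao (2014b) identified the limit in distribution of the BEL ratio statistic at the true parameter as
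\begin{equation}\label{eq:U}
U_{el,k}(b)=\frac2b\sup_{\lambda\in\R^k}\int_0^{1-b}\log\{1+\lambda'D_k(r;b)\}\,dr,
\end{equation}
with $\log x=-\infty$ for $x\leq0$. The large sample coverage bound is $P(U_{el,k}(b)<\infty)$. The limit theorem serves here only as motivation, and we take (\ref{eq:U}) as a definition. The quantity to be computed is
\[
P_b=P\big(D_1(r;b)\geq0,\ \forall\,r\in(0,1-b]\big).
\]

It is convenient to measure time in window lengths. Write
\[
T=1/b=L+\xi,\qquad L=\lfloor 1/b\rfloor,\quad 0\leq\xi<1,
\]
and let $W(t)=W_1(bt)/\sqrt b$, a standard Brownian motion on $[0,T]$. By continuity,
\begin{equation}\label{eq:mu}
P_b=P(\mu\geq0),\qquad\text{where }\ \mu=\min_{0\leq t\leq T-1}\{W(t+1)-W(t)\}.
\end{equation}

\section{Formulas for the coverage bound}
\subsection{Determinant weights}\label{sec:weights}
The next lemma lists all that we need to know about $q_h$. Proofs are given in the technical appendix.

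\begin{lemma}\label{lem}
Let $g,h>0$ and $u,v\in\C_d$.
\begin{enumerate}
\item[(i)] $0<q_h(u,v)\leq p_h(u,v)$.
\item[(ii)] If consecutive entries of $u$, and of $v$, differ by at least $\delta>0$, then
\[
q_h(u,v)/p_h(u,v)\geq1-d!\,e^{-\delta^2/h}.
\]
\item[(iii)] $\int_{\C_d}q_g(u,z)\,q_h(z,v)\,dz=q_{g+h}(u,v)$.
\end{enumerate}
\end{lemma}

By a \emph{partition} we mean a set $\Pi=\{0=s_0<s_1<\cdots<s_J=1\}$ that contains $\xi$. For $1\leq j\leq J$, let $h_j=s_j-s_{j-1}$, and let $d_j=L+1$ if $s_j\leq\xi$ and $d_j=L$ otherwise. The \emph{cells}
\[
[\,i+s_{j-1},\ i+s_j\,],\qquad 0\leq i<d_j,\quad 1\leq j\leq J,
\]
cover $[0,T]$ and have disjoint interiors. For each $j$, collect the values of $W$ at their left and right endpoints in the vectors
\[
X^j=\big(W(i+s_{j-1})\big)_{0\leq i<d_j},\qquad Y^j=\big(W(i+s_j)\big)_{0\leq i<d_j}.
\]
The weight of the partition is
\begin{equation}\label{eq:M}
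M_\Pi=\prod_{j=1}^J\frac{q_{h_j}(X^j,Y^j)}{p_{h_j}(X^j,Y^j)}\,\I\{X^j,Y^j\in\C_{d_j}\}.
\end{equation}
Lemma \ref{lem}(i) gives $0\leq M_\Pi\leq1$.

\subsection{Large sample formulas}
Formulas (\ref{eq:int}) and (\ref{eq:nonint}) below are the content of Theorem 3.1 in Zhang and Shao (2014a).

\begin{theorem}\label{thm}
Let $b\in(0,1)$. Then $P_b=\E M_\Pi$ for every partition $\Pi$. In particular, with $x=(x_1,\dots,x_{L+1})'$ and $x_1=0$, the following hold. If $1/b=L$ is an integer, then
\begin{equation}\label{eq:int}
P_b=\int_{0<x_2<\cdots<x_{L+1}}q_{1,L}(x_{1:L},x_{2:(L+1)})\,dx_2\cdots dx_{L+1}.
\end{equation}
If $bL+\tau=1$ with $0<\tau<b$, so that $\xi=\tau/b$, then
\begin{equation}\label{eq:nonint}
P_b=\int_S q_{\xi,L+1}(x,y)\,q_{1-\xi,L}(x_{2:(L+1)},y_{1:L})\,dx_2\cdots dx_{L+1}\,dy_1\cdots dy_{L+1},
\end{equation}
where $y=(y_1,\dots,y_{L+1})'$ and $S=\{0<x_2<\cdots<x_{L+1},\ y_1<\cdots<y_{L+1}\}$.
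\end{theorem}

As an illustration, take $b=1/2$ and $\Pi=\{0,1\}$. In terms of $Z_1=W(1)$ and $Z_2=W(2)-W(1)$, the weight is $(1-e^{-Z_1Z_2})\I\{Z_1>0,Z_2>0\}$. Hence
\[
P_{1/2}=\frac14-\frac1{2\pi}\int_0^\infty\!\!\int_0^\infty e^{-(z_1+z_2)^2/2}\,dz_1dz_2=\frac14-\frac1{2\pi},
\]
and $2P_{1/2}\approx0.18169$, the value reported by Zhang and Shao (2014a).

Their bound for $k$ moment conditions follows quickly. Since the integrands in Theorem \ref{thm} are positive by Lemma \ref{lem}(i), we also see at once that the bound is nontrivial.

\begin{proposition}\label{prop}
For $b\in(0,1)$ and $k\geq1$,
\[
P(U_{el,k}(b)<\infty)\leq(1-2P_b)^k<1,
\]
and the first inequality is an equality when $k=1$.
\end{proposition}

\begin{remark}
By the Karlin--McGregor theorem, $q_h/p_h$ is the probability that independent Brownian bridges with the given ordered endpoints do not meet. This explains the choice of (\ref{eq:M}), but the proof does not use it. There is a technical gain in avoiding it. The pairs $(x_{1:L},x_{2:(L+1)})$ in (\ref{eq:int}) form a Lebesgue null subset of $\R^L\times\R^L$, so a proof by conditioning needs the non-collision formula at prescribed endpoints, and an almost everywhere identity between densities is not enough. The issue does not arise here, because Lemma \ref{lem}(iii) is an identity between explicit functions and holds at every $u,v\in\C_d$.
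\end{remark}

\section{Conclusion}
The two determinant formulas are instances of the single identity $P_b=\E M_\Pi$, evaluated at the coarsest partition and verified by passing to fine ones. Compared with the earlier derivations, the argument dispenses with the Karlin--McGregor theorem, the decomposition into conditionally independent bridges, the auxiliary barrier $-a$ with $a\downarrow0$, and the second computation for noninteger $1/b$. In their place stand one lemma of calculus and one application of bounded convergence. For $k>1$ we obtain, as did Zhang and Shao (2014a), only an upper bound on $P(U_{el,k}(b)<\infty)$.

\section{Technical appendix}
\begin{proof}[Proof of Lemma \ref{lem}]
Expanding the squares in the Gaussian densities and cancelling the row and column factors gives
\begin{equation}\label{eq:ratio}
\frac{q_h(u,v)}{p_h(u,v)}=e^{-u'v/h}\det\big(e^{u_iv_j/h}\big)=\sum_\sigma\sgn(\sigma)\,e^{-u'(v-v_\sigma)/h}.
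\end{equation}

(i) By (\ref{eq:ratio}), it suffices to show that $0<\det(e^{u_ia_j})\leq e^{u'a}$ for $u,a\in\C_d$. We use induction on $d$, the case $d=1$ being trivial. Adding a constant to all the $a_j$ multiplies $\det(e^{u_ia_j})$ and $e^{u'a}$ by the same positive factor, so assume $a_1=0$. The first column then consists of ones. Differencing consecutive rows and using linearity in each row, we get
\[
\det(e^{u_ia_j})_{i,j=1}^d=\det\big(e^{u_ia_j}-e^{u_{i-1}a_j}\big)_{i,j=2}^d
=a_2\cdots a_d\int\det(e^{z_ia_j})_{i,j=2}^d\,dz_2\cdots dz_d,
\]
where $z_i$ runs over $(u_{i-1},u_i)$. Here $z_2<\cdots<z_d$ and $0<a_2<\cdots<a_d$. By the induction hypothesis, the right side is positive and at most $\prod_{i=2}^d\int_{-\infty}^{u_i}a_ie^{z_ia_i}dz_i=e^{u'a}$.

(ii) Let $\sigma$ be a permutation other than the identity. Summation by parts gives
\[
u'(v-v_\sigma)=\sum_{l=2}^d(u_l-u_{l-1})\sum_{i=l}^d(v_i-v_{\sigma(i)}).
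\]
Each inner sum is nonnegative, because $v_l,\dots,v_d$ are the largest entries of $v$. For the largest $l$ with $\sigma(l)\neq l$, it equals $v_l-v_{\sigma(l)}\geq\delta$. Thus $u'(v-v_\sigma)\geq\delta^2$, and the claim follows from (\ref{eq:ratio}).

(iii) We have $q_g(u,z)=\sum_\sigma\sgn(\sigma)p_g(u,z_\sigma)$ and $\sgn(\sigma)q_h(z,v)=q_h(z_\sigma,v)$. The permuted copies of $\C_d$ partition $\R^d$ up to a null set, so the integral equals
\[
\sum_\sigma\int_{\C_d}p_g(u,z_\sigma)\,q_h(z_\sigma,v)\,dz=\int_{\R^d}p_g(u,z)\,q_h(z,v)\,dz.
\]
The variable $z_i$ enters only row $i$ of the determinant $q_h(z,v)$. Integrating row by row with $\phi_g*\phi_h=\phi_{g+h}$ gives $q_{g+h}(u,v)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm}]
\emph{Step 1: for every $\Pi$, the mean of $M_\Pi$ is the stated integral.}
Introduce one variable for the value of $W$ at each nonzero endpoint of a cell, and use the value $0$ at time $0$. Let $u^j,v^j$ be the vectors of these variables that correspond to $X^j,Y^j$. The increments of $W$ over the cells are independent, so the joint density is $\prod_jp_{h_j}(u^j,v^j)$. It cancels the denominators in (\ref{eq:M}), leaving
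\begin{equation}\label{eq:EM}
\E M_\Pi=\int\prod_{j=1}^Jq_{h_j}(u^j,v^j)\,\I\{u^j,v^j\in\C_{d_j}\},
\end{equation}
where the integral is with respect to Lebesgue measure in all the variables.

Insert a point $s\in(s_{j-1},s_j)$ into $\Pi$. This adds a vector $z$ of $d_j$ new variables, the values at the times $i+s$ with $0\leq i<d_j$. The only change in the integrand is that $q_{h_j}(u^j,v^j)$ is replaced by
\[
q_{s-s_{j-1}}(u^j,z)\,q_{s_j-s}(z,v^j)\,\I\{z\in\C_{d_j}\}.
\]
The integrand is nonnegative, so we may integrate over $z$ first, and Lemma \ref{lem}(iii) restores the original factor. Hence every partition gives the same mean as the coarsest one, $\{0,\xi,1\}$.

For that partition, let $x_i$ stand for $W(i-1)$ and, if $\xi>0$, let $y_i$ stand for $W(i-1+\xi)$. If $\xi=0$, then $L\geq2$ and there is a single factor, with $(u^1,v^1)=(x_{1:L},x_{2:(L+1)})$. If $\xi>0$, there are two factors, with $(u^1,v^1)=(x,y)$ and $(u^2,v^2)=(y_{1:L},x_{2:(L+1)})$. Thus (\ref{eq:EM}) is the right side of (\ref{eq:int}) or of (\ref{eq:nonint}), respectively.

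\medskip
\emph{Step 2: the common mean is $P_b$.}
Let $M_m$ be the weight of the partition $\{0,1/m,2/m,\dots,1\}\cup\{\xi\}$, and let $\mu$ be as in (\ref{eq:mu}).

Suppose $\mu>0$. Then consecutive entries of each $X^j$ and $Y^j$ increase by at least $\mu$. There are at most $m+1$ factors in $M_m$, each lies in $[0,1]$, and $h_j\leq1/m$. By Lemma \ref{lem}(ii),
\[
1\geq M_m\geq1-(m+1)(L+1)!\,e^{-m\mu^2}\longrightarrow1 .
\]

Suppose $\mu<0$. Then $W(t+1)<W(t)$ on an open subinterval of $(0,T-1)$. For all large $m$, this subinterval contains the left endpoint $t=i+s_{j-1}$ of a cell. As $t+1<T$, the values $W(t)$ and $W(t+1)$ are consecutive entries of $X^j$. Hence $X^j\notin\C_{d_j}$ and $M_m=0$.

Finally, $P(\mu=0)=0$. Indeed, the normal variable $Z=W(T)/T$ is uncorrelated with, and therefore independent of, the process $W(t)-tZ$, $0\leq t\leq T$. Since $\mu-Z$ is a function of that process, $\mu$ has a density.

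Thus $M_m\to\I\{\mu\geq0\}$ almost surely, and bounded convergence gives $\E M_m\to P_b$. By Step 1, $\E M_m=\E M_\Pi$ for all $m$ and $\Pi$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}]
By symmetry and $P(\mu=0)=0$, each component of $D_k(\cdot\,;b)$ is strictly positive throughout $[0,1-b]$ with probability $P_b$, is strictly negative throughout with probability $P_b$, and takes both signs with probability $1-2P_b$. If some component keeps a strict sign, letting $\lambda$ tend to infinity along the corresponding half-axis shows that $U_{el,k}(b)=\infty$. The components are independent, which gives the first inequality. The second holds because $P_b>0$, by Theorem \ref{thm} and Lemma \ref{lem}(i).

Now let $k=1$ and suppose that $D_1(\cdot\,;b)$ takes both signs. For all large $|\lambda|$, the function $1+\lambda D_1(\cdot\,;b)$ is negative on an interval, so the integral in (\ref{eq:U}) equals $-\infty$. On bounded sets of $\lambda$ the integral is bounded above. Hence $U_{el,1}(b)<\infty$, and equality follows.
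\end{proof}

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
\everypar{\hangindent=1.5em}

Andr\'eief, C. (1886). Note sur une relation entre les int\'egrales d\'efinies des produits des fonctions. \emph{M\'em. Soc. Sci. Phys. Nat. Bordeaux} (3) \textbf{2}, 1--14.

de Haro, S. (2004). Chern--Simons theory, 2d Yang--Mills, and Lie algebra wanderers. arXiv:hep-th/0412110.

Floater, M. S. (2026). Bounds on the determinant of an exponential matrix. arXiv:2603.19900.

Graczyk, P. and Sawyer, P. (2020). Sharp estimates of radial Dunkl and heat kernels in the complex case $A_n$. arXiv:2012.12022.

Karlin, S. (1968). \emph{Total Positivity}, Vol. I. Stanford University Press.

Karlin, S. and McGregor, J. (1959). Coincidence probabilities. \emph{Pacific J. Math.} \textbf{9}, 1141--1164.

Kitamura, Y. (1997). Empirical likelihood methods with weakly dependent processes. \emph{Ann. Statist.} \textbf{25}, 2084--2102.

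K\"onig, W. (2005). Orthogonal polynomial ensembles in probability theory. \emph{Probab. Surv.} \textbf{2}, 385--447. arXiv:math/0403090.

Noonan, J. and Zhigljavsky, A. (2019). First passage time for Slepian process with linear barrier. arXiv:1904.07227.

Owen, A. B. (1988). Empirical likelihood ratio confidence intervals for a single functional. \emph{Biometrika} \textbf{75}, 237--249.

Pitman, J. and Tang, W. (2015). The Slepian zero set, and Brownian bridge embedded in Brownian motion by a spacetime shift. \emph{Electron. J. Probab.} \textbf{20}, no. 61, 1--28.

Shepp, L. A. (1971). First passage time for a particular Gaussian process. \emph{Ann. Math. Statist.} \textbf{42}, 946--951.

Slepian, D. (1961). First passage time for a particular Gaussian process. \emph{Ann. Math. Statist.} \textbf{32}, 610--612.

Takahashi, M. and Imada, M. (1984). Monte Carlo calculation of quantum systems. \emph{J. Phys. Soc. Japan} \textbf{53}, 963--974.

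Tsao, M. (2004). Bounds on coverage probabilities of the empirical likelihood ratio confidence regions. \emph{Ann. Statist.} \textbf{32}, 1215--1221.

Zhang, X. and Shao, X. (2014a). On the coverage bound problem of empirical likelihood methods for time series. arXiv:1401.5002.

Zhang, X. and Shao, X. (2014b). Fixed-$b$ asymptotics for blockwise empirical likelihood. \emph{Statist. Sinica} \textbf{24}, 1179--1194.

\endgroup
\end{document}
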